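# Generalized Nash Equilibrium Seeking with O(1/N) Error in Finite Populations over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Payoff dynamics for generalized Nash equilibrium (GNE) seeking in population games are usually certified only for infinitely many agents. We study the finite society itself, with at least $N$ agents per population, a Lipschitz game, and regular affine equality constraints. Agents switch one at a time, only to strategies that look at least as good, and do not ignore a lasting gain for too long. Networked payoff providers observe head counts and know a Lipschitz constant, but neither the game nor the revision protocols. We show that, for large $N$, tolls can keep every such trajectory at equilibrium error $O(1/N)$ from some time on. This order is optimal. Linear time-varying dynamics suffice for affine contractive and for strongly contractive games, and an exhaustive search covers all Lipschitz games. We also allow each agent its own private Lipschitz fitness, of known range and perceived without delay. In that case, adding a switching fee stops the society after finitely many switches, with the final fee and every agent's regret of order $1/N$.

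## I. INTRODUCTION

A society consists of $P\ge2$ populations, indexed by $k\in\mathcal P$. Population $k$ has $N^k$ agents, total mass $m^k$, and $n^k\ge2$ strategies. Each of its agents weighs $\delta^k=m^k/N^k$, and $x_i^k$ is the mass on strategy $i$. Thus $\mathbf x^k$ lies in the simplex $\Delta^k$ of mass $m^k$, and $\mathbf x=\operatorname{col}(\mathbf x^k)\in\Delta=\prod_k\Delta^k$. We put

$$n=\sum_kn^k,\qquad \bar n=\max_kn^k,\qquad N=\min_kN^k,\qquad \delta=\max_k\delta^k=O(1/N).$$

We use the norm $\|\mathbf x\|=\max_k\|\mathbf x^k\|_1$ and the oscillation $\operatorname{osc}(\mathbf v)=\max_iv_i-\min_iv_i$.

The game is given by a fitness vector $\mathbf f=\operatorname{col}(\mathbf f^k):\Delta\to\mathbb R^n$. As in the work of Martinez-Piazuelo, Ocampo-Martinez and Quijano [1], each population is served by a *payoff provider*, which observes only that population and talks to its neighbors in a digraph. The agents respond to the payoff

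$$\mathbf p^k(t)=\boldsymbol\varphi^k(t)+\mathbf u^k(t),$$

where $\boldsymbol\varphi^k$ is the fitness as they perceive it and $\mathbf u^k$ is a toll set by the provider.

Agents switch one at a time, and finitely often in bounded intervals. We take $\mathbf x(t)$ to be left-continuous. The *gain* of a switch from $i$ to $j$ at time $t$ is $p_j^k(t)-p_i^k(t)$. In place of a revision protocol, we assume three properties of the trajectory.

**Definition 1 (Better-reply trajectory):** A trajectory is a better-reply trajectory with tolerance $h\ge0$ if the following conditions hold.

- **C1)** Every switch has gain at least $-h$.
- **C2)** Call an interval *$\eta$-idle* if, for some $k$ and $i$, we have $x_i^k>0$ and $\max_jp_j^k-p_i^k\ge\eta$ throughout it, yet population $k$ makes no switch of gain at least $\eta$ in it. For every rational $\eta>h$, the $\eta$-idle intervals starting at $t$ have length $o(\sqrt t)$.
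- **C3)** For every $k$ and $\theta>0$, as $t\to\infty$ and uniformly in $\mathbf z\in\Delta$,
$$\operatorname{osc}\big(\boldsymbol\varphi^k(t)-\mathbf f^k(\mathbf z)\big)\le L\sup_{t-\theta\sqrt t\le t'\le t}\|\mathbf x(t')-\mathbf z\|+o(1),$$
with $L$ as in Standing Assumption 1 below.

**Remark 1:** Conditions C1) and C2) hold almost surely, with $h=0$, for the Poisson clocks and saturated Smith protocol simulated in [1] (see Lemma 4). They also admit best replies, non-impartial pairwise comparisons, different protocols for different agents, and adversarial orders of moves. Condition C3) holds when agents experience $\mathbf f^k(\mathbf x(t))$ directly, or see each population with a delay $o(\sqrt t)$. After enlarging $L$, it also holds for exponentially stable linear estimators that are exact in steady state.

*Problem statement:* The providers must bring the finite society close to a GNE and keep it there forever.

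**Definition 2 (Equilibrium error):** Let $\mathbf A=[\mathbf A^1,\dots,\mathbf A^P]\in\mathbb R^{c\times n}$, $\mathbf b=\sum_k\mathbf b^k$, and $\mathcal X=\{\mathbf x\in\Delta:\mathbf{Ax}=\mathbf b\}$. A GNE is a point $\mathbf x\in\mathcal X$ that maximizes $\mathbf z^\top\mathbf f(\mathbf x)$ over $\mathbf z\in\mathcal X$. The equilibrium error of $\mathbf x\in\Delta$ at the price $\boldsymbol\lambda\in\mathbb R^c$ is

$$E(\mathbf x,\boldsymbol\lambda)=\|\mathbf{Ax}-\mathbf b\|_2+\max_{\mathbf z\in\Delta}(\mathbf z-\mathbf x)^\top\big(\mathbf f(\mathbf x)-\mathbf A^\top\boldsymbol\lambda\big).$$

We write $\mathcal Z$ for the zero set of $E$.

**Standing Assumption 1:** The map $\mathbf f$ is Lipschitz, and the providers know $L>0$ such that $\operatorname{osc}(\mathbf f^k(\mathbf x)-\mathbf f^k(\mathbf z))\le L\|\mathbf x-\mathbf z\|$ for all $k,\mathbf x,\mathbf z$.

**Standing Assumption 2:** The set $\{\mathbf{Ax}-\mathbf b:\mathbf x\in\Delta\}$ contains a closed Euclidean ball of radius $\rho>0$ about the origin.

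**Standing Assumption 3:** The providers communicate over a strongly connected, weight-balanced digraph with weights $w_{k\ell}$.

These regularity and connectivity conditions hold in the setting of [1]. A GNE exists by Brouwer's theorem. By linear programming duality, the GNEs are exactly the first components of the points of $\mathcal Z$.

Our contributions are the following.

i) On every better-reply trajectory, and for $1/N+h$ small, we obtain an ultimate error $O(1/N+h)$. A linear payoff dynamics model (PDM) achieves this for affine contractive and for strongly contractive games (Theorem 1). A searching PDM achieves it for all Lipschitz games (Theorem 2).

ii) We treat societies in which every agent has its own hidden fitness, of known range and perceived without delay. With a switching fee, the society stops at a profile where each agent's regret is $O(1/N)$ (Theorem 3).

iii) We give an example in which no mechanism improves on the order $1/N$. In the same example, the PDM of [1] almost surely has errors of order one at arbitrarily late times, for every $N$.

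*Related work:* The passivity approach [1], [2] certifies the infinite-population limit for $\delta$-passive protocols. Counterclockwise dissipativity admits more protocols, again in that limit, but among static games it covers only potential games [3], [4]. Finite populations are usually reached through approximations over bounded horizons or through stationary distributions [2], [5]. Neither excludes recurrent large deviations.

Sandholm's price schemes [6] cope with hidden preferences by creating a potential game, and [7] studies better replies near such games. Trial-and-error pricing [8] needs no model of the costs, but observes an equilibrium after each trial. Closest in aim are the tolls of Iryo, Smith and Watling [9], which stabilize continuum dynamics around an estimate of the equilibrium. The mediator of [10] steers no-regret learners in time average and knows the game. Pure $O(1/N)$-equilibria of unconstrained Lipschitz anonymous games are known to exist [11]. Our question is whether uncoordinated agents can be led to one and held there.

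Several ingredients are borrowed. Tolls on the gap between current and smoothed use appear in [4], and the slow dynamics in Theorem 1 are a regularized saddle flow as in [12]. The dense search is Mårtensson's idea [13], and the fee schedule follows $\varepsilon$-scaling in auctions [14]. It is classical that equalizing transfers lower the Gini index [15], and sorted sums play a similar role in consensus [16]. The proximal map used below comes from convex clustering [17]. The new step is Proposition 1, which shows that this map turns approximately equalizing transfers into exactly equalizing ones. As a result, the errors made by finitely many agents do not accumulate.

*Notation:* The vector $\mathbf e_i$ is the $i$-th coordinate vector and $[r]_+=\max(r,0)$. $\operatorname{Var}$ denotes total variation in the $\ell^1$ norm. A game is *contractive* if $(\mathbf x-\mathbf z)^\top(\mathbf f(\mathbf x)-\mathbf f(\mathbf z))\le-\mu\|\mathbf x-\mathbf z\|_2^2$ on $\Delta$ with $\mu=0$, and *strongly contractive* if this holds with some $\mu>0$. The positive constants $C$, $C_1$ and $\nu_0$ depend only on $\mathbf f,\Delta,\mathbf A,\mathbf b$ and the gain $K$ below. The value of $C$ may change from line to line.

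## II. PROPOSED PAYOFF DYNAMICS MODELS (PDMs)

Fix a gain $K\ge8\bar n^2L$, and put

$$\varepsilon(t)=(1+t)^{-1/2},\qquad \nu=8\bar n^2\,(h/K+2\delta).$$

All three mechanisms charge the toll

$$\mathbf u^k=-K(\mathbf x^k-\mathbf y^k)-\mathbf A^{k\top}\boldsymbol\lambda^k. \tag{1}$$

They differ in how they choose the reference $\mathbf y^k\in\Delta^k$ and the price $\boldsymbol\lambda^k\in\mathbb R^c$. None of them evaluates a fitness function.

*The linear PDM:* Starting from $\mathbf y^k(0)\in\Delta^k$ and any $\boldsymbol\lambda^k(0)$, provider $k$ runs

$$\dot{\mathbf y}^k=\varepsilon\,(\mathbf x^k-\mathbf y^k),\qquad
\dot{\boldsymbol\lambda}^k=-\sum_\ell w_{k\ell}(\boldsymbol\lambda^k-\boldsymbol\lambda^\ell)+\varepsilon\,(\mathbf A^k\mathbf x^k-\mathbf b^k). \tag{2}$$

Only prices are exchanged, and neither $N$ nor $h$ needs to be known.

*The searching PDM:* Here the providers know $\nu$. They agree beforehand on a Lipschitz curve $s\mapsto(\hat{\mathbf y}(s),\hat{\boldsymbol\lambda}(s))$ from $\mathbb R$ to $\mathcal X\times\mathbb R^c$ that maps every half-line $[s_0,\infty)$ onto a dense set. A polygonal curve through a dense sequence, visiting each of its points infinitely often, will do. Provider $k$ uses $\mathbf y^k=\hat{\mathbf y}^k(s^k)$ and $\boldsymbol\lambda^k=\hat{\boldsymbol\lambda}(s^k)$, where

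$$\dot s^k=-\sum_\ell w_{k\ell}(s^k-s^\ell)+\varepsilon\,\big[\|\mathbf x^k-\mathbf y^k\|_1-3\nu\big]_+ . \tag{3}$$

Both PDMs rely on the following property of the network.

**Lemma 1:** Let $\dot\zeta^k=-\sum_\ell w_{k\ell}(\zeta^k-\zeta^\ell)+\varepsilon g^k$ with bounded inputs $g^k$, and let $\bar\zeta$ be the average of the $\zeta^k$. Then $\dot{\bar\zeta}=(\varepsilon/P)\sum_kg^k$, and both $\zeta^k-\bar\zeta$ and $\dot\zeta^k$ are $O(\varepsilon)$.

The third mechanism is meant for agents who do not share a fitness function.

**Definition 3 (Society with private fitness):** Each agent $a$ of population $k$ has its own continuous fitness $\mathbf f_a:\Delta\to\mathbb R^{n^k}$. It obeys the inequality of Standing Assumption 1, and $\operatorname{osc}\mathbf f_a\le M$ for a known $M$. The agent's payoff is $\mathbf p_a=\mathbf f_a(\mathbf x)+\mathbf u^k$, and each switch costs a fee $\gamma(t)$. The following conditions hold.

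- **C4)** An agent switches only if its gain exceeds the fee.
- **C5)** For every rational $\eta>0$, consider the switch-free intervals throughout which some fixed agent can gain at least $\eta$ net of the fee. Those starting at $t$ have length $o(\sqrt t)$.

*The fee mechanism:* The providers share a clock, and can flood an alarm through the network in one time unit. They agree on a finite list of *candidates* $(\mathbf y,\boldsymbol\lambda)\in\mathcal X\times\mathbb R^c$. For every $\boldsymbol\xi\in\mathcal X$ and every $\boldsymbol\lambda^*$ with $\|\boldsymbol\lambda^*\|_2\le M\sum_km^k/\rho$, the list must contain a candidate with

$$\|\mathbf y-\boldsymbol\xi\|\le\delta,\qquad\|\mathbf A^\top(\boldsymbol\lambda-\boldsymbol\lambda^*)\|\le K\delta. \tag{4}$$

Since $\dim\mathcal X\le n-P-c$, we can and do use $O(\delta^{-(n-P)})$ candidates. Let

$$\gamma_j=16\bar nK\delta\,\big(1+1/(8\bar n)\big)^j .$$

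Let $Q\ge1$ be the least integer such that $\gamma_Q\ge M+\operatorname{osc}\mathbf u^k$ for all $k$, all candidates and all $\mathbf x\in\Delta$. The candidates are tried cyclically, and each trial runs as follows.

1. The providers charge (1) with the current candidate throughout the trial.
2. The fee takes the values $\gamma_{Q-1},\dots,\gamma_0$ in successive *phases*, and then stays at $\gamma_0$. A phase starting at time $t$ lasts $\sqrt{1+t}$.
3. After the last phase, provider $k$ raises an alarm as soon as it sees a switch or finds $\|\mathbf x^k-\mathbf y^k\|_1>10\bar n^3\delta$. The next trial starts one time unit after the first alarm.

## III. STABILITY ANALYSIS

All proofs are in the Appendix. We first describe the equilibrium of the game under a frozen toll.

**Lemma 2:** For each $\mathbf z\in\mathbb R^n$ there is a unique $\mathbf J=\mathbf J(\mathbf z)\in\Delta$ such that

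$$(\mathbf x'-\mathbf J)^\top\big(\mathbf f(\mathbf J)+K(\mathbf z-\mathbf J)\big)\le0\quad\text{for all }\mathbf x'\in\Delta. \tag{5}$$

The map $\mathbf J(\cdot)$ is Lipschitz. For $\mathbf y\in\Delta$, the point $\mathbf X(\mathbf y,\boldsymbol\lambda)=\mathbf J(\mathbf y-\mathbf A^\top\boldsymbol\lambda/K)$ satisfies

$$\boldsymbol\lambda^\top(\mathbf{AX}-\mathbf b)\le C_1-\rho\|\boldsymbol\lambda\|_2. \tag{6}$$

Moreover, $\mathcal Z=\{(\mathbf y,\boldsymbol\lambda):\mathbf X(\mathbf y,\boldsymbol\lambda)=\mathbf y\in\mathcal X\}$, and this set is compact.

Under (1), a switch from $i$ to $j$ transfers an amount $K\delta^k$ of payoff from $j$ to $i$. Such transfers need not equalize payoffs, because they can overshoot or be misdirected. To remove these errors, fix $\sigma>0$ and define on $\mathbb R^d$

$$G(\mathbf v)=\sum_{i<j}|v_i-v_j|,\qquad H(\mathbf v)=\sum_i[v_i]_+,\qquad
\mathbf S(\mathbf q)=\arg\min_{\mathbf v}\big\{\|\mathbf v-\mathbf q\|_2^2+\sigma G(\mathbf v)\big\}.$$

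**Proposition 1:** The vector $\mathbf q-\mathbf S(\mathbf q)$ has zero sum, and its entries have modulus at most $(d-1)\sigma/2$.

Let $\mathbf q:[t_0,t_1]\to\mathbb R^d$ be absolutely continuous apart from finitely many jumps, and let $V$ be the variation of its continuous part. Suppose that each jump adds some $\kappa(\mathbf e_i-\mathbf e_j)$ with $\kappa>0$, and that $q_j-q_i\ge-\sigma$ just after it. Call the jump *large* if $q_j-q_i>(d-1)\sigma$ just after it. Put $\mathbf v=\mathbf S(\mathbf q)$ and

$$B=G(\mathbf v(t_0))-G(\mathbf v(t_1))+(d-1)V.$$

Then

$$2\sum_{\text{large jumps}}\kappa\le B,\qquad \operatorname{Var}(\mathbf v)\le B+V,\qquad H(\mathbf v(t_1))\le H(\mathbf v(t_0))+V. \tag{7}$$

These bounds do not depend on the number of jumps. They yield our main supporting result, which needs no contractivity.

**Proposition 2:** Let $\mathbf u=K(\mathbf z-\mathbf x)$, where $\mathbf z(t)$ is locally absolutely continuous with $\dot{\mathbf z}=O(\varepsilon)$. Then every better-reply trajectory satisfies

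$$\limsup_{t\to\infty}\|\mathbf x(t)-\mathbf J(\mathbf z(t))\|\le\nu .$$

With private fitness, agents rank the strategies differently. Proposition 1 still applies to the *changes* in the toll, provided that the fee is lowered gently.

**Lemma 3:** Consider a society with private fitness on an interval where $\mathbf y^k$, $\boldsymbol\lambda^k$ and the fee $\gamma\ge\gamma_0$ are constant. Suppose that at its start no agent can gain more than $(1+1/(8\bar n))\gamma$. Then each agent switches at most once in the interval.

The next lemma connects our trajectory conditions with random clocks.

**Lemma 4:** Suppose that there are $T_0,\beta>0$ and, for each $\eta>h$, a number $\alpha(\eta)>0$ such that the following hold conditionally on the past.

- Each agent revises in any interval $[t,t+T_0)$ with probability at least $\beta$.
- A revising agent that can gain at least $\eta$ makes a switch of gain at least $\eta$ with probability at least $\alpha(\eta)$.

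Then C2) holds almost surely. If the hypotheses hold with $h=0$ for gains net of the fee, then C5) holds almost surely.

**Theorem 1:** Let $\mathbf f$ be contractive, let $\nu\le\nu_0$, and use the PDM (1), (2). There is a function $\omega$, depending on the same data as $C$ and with $\omega(\nu)\to0$ as $\nu\to0$, such that on every better-reply trajectory and for all $k$,

$$\limsup_{t\to\infty}\Big(\operatorname{dist}\big((\mathbf x,\boldsymbol\lambda^k),\mathcal Z\big)+\|\mathbf u^k+\mathbf A^{k\top}\boldsymbol\lambda^k\|_1\Big)\le\omega(\nu).$$

If $\mathbf f$ is also affine, or is strongly contractive, one can take $\omega(\nu)=C\nu$. In all cases the constraints hold exactly on average: $\frac1t\int_0^t(\mathbf{Ax}-\mathbf b)\,dt'\to\mathbf 0$.

**Theorem 2:** Let $\mathbf f$ be any game satisfying Standing Assumption 1, let $\nu\le\nu_0$, and use the PDM (1), (3). On every better-reply trajectory, $\mathbf y(t)$ converges to some $\mathbf y_\infty\in\mathcal X$, and all the prices converge to a common $\boldsymbol\lambda_\infty$. Moreover,

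$$\limsup_{t\to\infty}\|\mathbf x(t)-\mathbf y_\infty\|\le6\nu,\qquad\limsup_{t\to\infty}E(\mathbf x(t),\boldsymbol\lambda_\infty)\le C\nu .$$

**Theorem 3:** Under the fee mechanism, every society with private fitness makes finitely many switches, and there are finitely many trials. Let $\mathbf x$ be the final distribution and $(\mathbf y,\boldsymbol\lambda)$ the final candidate.

i) The distribution is nearly feasible: $\mathbf y\in\mathcal X$ and $\|\mathbf x-\mathbf y\|\le10\bar n^3\delta$. The final fee is $16\bar nK\delta$.

ii) The strategy of every agent $a$ of every population $k$ is within $14\bar n^3K\delta$ of optimal for $\mathbf f_a(\mathbf x)-\mathbf A^{k\top}\boldsymbol\lambda$.

iii) If all the intervals in C5) have length at most $T_0$, then the last switch occurs within a time polynomial in $T_0$ and $\sum_kN^k$, the other data being fixed. The degree of the polynomial grows with $n-P$.

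In Theorems 2 and 3, and in the $O(\nu)$ cases of Theorem 1, the first term of (1) ends up of the same order as the error. Up to that order, the agents pay only the price of the constraints.

## IV. AN ILLUSTRATIVE EXAMPLE

Two populations, each with $N$ vehicles and unit mass, choose between two routes. The fitness is $\mathbf f^k(\mathbf x)=-\mathbf x^k$. The constraint is $x_1^1+x_1^2=b$ with $b=\pi/3$ and $b^k=b/2$. The two providers are linked with unit weights. Agents have independent Poisson clocks of rate one and the saturated Smith protocol $\min([p_j^k-p_i^k]_+,1)$. This game is in the class of [1], so its GNE is asymptotically stable for infinite populations under the PDM of [1].

*A lower bound:* Every state of the finite society violates the constraint by at least $g_N=\operatorname{dist}(Nb,\mathbb Z)/N$. Since $b$ is irrational, $g_N>0$ for all $N$, and $g_N\ge1/(4N)$ for infinitely many $N$. Hence no mechanism achieves error $o(1/N)$.

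*The PDM of [1]:* In the notation of [1, Eq. (1)], the payoff is $\mathbf p^k=-\mathbf x^k-q_3^k\mathbf e_1$. The sum $\Sigma=q_3^1+q_3^2$ and the differences $d_j=q_j^1-q_j^2$ obey

$$\dot\Sigma=x_1^1+x_1^2-b,\qquad \dot d_3=-2d_3-2d_4+x_1^1-x_1^2,\qquad\dot d_4=2d_3 .$$

The last two equations form a stable linear system with bounded input, so $|d_3|\le D$ for a deterministic constant $D$.

If $|\Sigma|<D+6$ and nobody revises for a time $(2D+12)/g_N$, then $|\Sigma|$ reaches $D+6$. Once $|\Sigma|\ge D+6$, both $q_3^k$ have the same sign and modulus at least $2$ for one time unit. One route is then better by at least $1$ for everyone. If every agent revises during that unit, all $2N$ vehicles end up on that route.

From any state, this chain of events takes bounded time and has probability bounded away from zero. It therefore occurs infinitely often, and for every $N$,

$$\limsup_{t\to\infty}|x_1^1(t)+x_1^2(t)-b|\ge2-b>0.9\quad\text{almost surely}.$$

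This is consistent with the theorem of [1], which concerns the limit $N\to\infty$, and with simulations over bounded horizons.

*The linear PDM:* Take $L=1$, $K=32$ and $h=0$. For large $N$, Lemma 4 and Theorem 1 show that the same agents almost surely stay within $C/N$ of the GNE from some time on.

## V. CONCLUDING REMARKS

Providers that observe only head counts can hold a finite society of better-replying agents at the optimal equilibrium error $O(1/N)$, in any Lipschitz game with regular affine equality constraints. With a switching fee and undelayed perception, the same order is reached when every agent has its own hidden fitness of known range.

The results have limits. Theorems 1 and 2 give no bound on the transient. Theorems 2 and 3 use exhaustive search, which is impractical for many strategies. Condition C1) excludes protocols such as logit and Brown–von Neumann–Nash, whose agents may move to much worse strategies. We do not know whether the order $1/N$ can be guaranteed under private fitness without a fee.

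## APPENDIX

### A. Proof of Lemma 1

Weight balance gives the equation for $\bar\zeta$. By strong connectivity, the Laplacian flow is exponentially stable on the zero-mean subspace. The convolution of a decaying exponential with $\varepsilon$ is $O(\varepsilon)$, so $\zeta^k-\bar\zeta=O(\varepsilon)$. The bound on $\dot\zeta^k$ then follows from its equation. ∎

### B. Proof of Lemma 2

Inequality (5) says that $\mathbf J$ is a fixed point of $\mathbf x\mapsto\Pi_\Delta(\mathbf z+\mathbf f(\mathbf x)/K)$, where $\Pi$ is the Euclidean projection. Projection onto a simplex is nonexpansive and ignores constant vectors, so

$$\|\Pi_{\Delta^k}\mathbf v-\Pi_{\Delta^k}\mathbf v'\|_1\le\tfrac12n^k\operatorname{osc}(\mathbf v-\mathbf v').$$

The map is therefore a contraction in $\|\cdot\|$, with factor $\bar nL/(2K)<1$. This gives existence, uniqueness and Lipschitz dependence on $\mathbf z$.

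For $\boldsymbol\lambda\ne\mathbf 0$, take $\mathbf x'\in\Delta$ with $\mathbf{Ax}'-\mathbf b=-\rho\boldsymbol\lambda/\|\boldsymbol\lambda\|_2$ in (5). Then

$$\boldsymbol\lambda^\top(\mathbf{AX}-\mathbf b)+\rho\|\boldsymbol\lambda\|_2\le(\mathbf X-\mathbf x')^\top\big(\mathbf f(\mathbf X)+K(\mathbf y-\mathbf X)\big)\le C_1,$$

which is (6). The description of $\mathcal Z$ follows from (5) and uniqueness, and (6) shows that $\mathcal Z$ is bounded. ∎

### C. Proof of Proposition 1

The optimality condition for $\mathbf v=\mathbf S(\mathbf q)$ reads

$$q_i-v_i=\frac\sigma2\sum_{j\ne i}\chi_{ij},\qquad\chi_{ij}=-\chi_{ji}\in[-1,1],$$

with $\chi_{ij}=\operatorname{sign}(v_i-v_j)$ whenever $v_i\ne v_j$. This proves the first claim.

Suppose that $v_i>v_j$. Every other index $l$ has $v_l<v_i$ or $v_l>v_j$, and in both cases $\chi_{il}\ge\chi_{jl}$. Also $\chi_{ij}-\chi_{ji}=2$. Hence

$$v_i>v_j\ \Longrightarrow\ q_i-q_j>\sigma. \tag{8}$$

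Call a maximal set of indices with equal $v_i$ a *cluster*. By antisymmetry of $\chi$, the sum of $q_i-v_i$ over a cluster depends only on the ordering, with ties, of the entries of $\mathbf v$.

Now replace each jump by a segment traversed with velocity $\mathbf e_i-\mathbf e_j$ for a time $\kappa$. Then $\mathbf q$ is absolutely continuous. So is $\mathbf v$, since proximal maps are nonexpansive.

The derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets. Apply this on the set of times at which $\mathbf v$ has a given ordering. Almost everywhere on that set, $\dot{\mathbf v}$ is constant on clusters and has the same cluster sums as $\dot{\mathbf q}$. So $\dot{\mathbf v}$ is obtained by averaging $\dot{\mathbf q}$ over clusters. Put $g_i=\sum_l\operatorname{sign}(v_i-v_l)$, which is constant on clusters. Almost everywhere,

$$\tfrac{d}{dt}G(\mathbf v)=\sum_ig_i\dot q_i,\qquad\tfrac{d}{dt}H(\mathbf v)=\sum_{i:\,v_i>0}\dot q_i .$$

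Outside the inserted segments, $\frac d{dt}G\le(d-1)\|\dot{\mathbf q}\|_1$, and both $\frac d{dt}H$ and $\|\dot{\mathbf v}\|_1$ are at most $\|\dot{\mathbf q}\|_1$.

On an inserted segment, $q_j-q_i$ decreases and ends at a value of at least $-\sigma$. By (8), $v_i\le v_j$ throughout. There are two cases.

- Where $v_i=v_j$, we have $\dot{\mathbf v}=\mathbf 0$.
- Where $v_i<v_j$, we have $\|\dot{\mathbf v}\|_1=2$, $\frac d{dt}G=g_i-g_j\le-2$ and $\frac d{dt}H\le0$.

Integrating $\frac d{dt}G$ shows that the second case occupies a total time of at most $B/2$. By the first claim, a large jump lies entirely in that case. The three bounds in (7) follow. ∎

### D. Proof of Proposition 2

Let $\boldsymbol\xi=\mathbf J(\mathbf z)$, so that $\dot{\boldsymbol\xi}=O(\varepsilon)$, and let $R=\limsup\|\mathbf x-\boldsymbol\xi\|<\infty$. Fix $k$ and put $d=n^k$.

*Step 1: a reference payoff.* Let $\mathbf q^*$ be $\mathbf f^k(\boldsymbol\xi)+K(\mathbf z^k-\boldsymbol\xi^k)$, shifted by a constant vector so that its largest entry is zero. By (5), $q_i^*=0$ whenever $\xi_i^k>0$. Define

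$$\mathbf q=\mathbf q^*+K(\boldsymbol\xi^k-\mathbf x^k).$$

Then $q_i\le K(\xi_i^k-x_i^k)$ and $[q_i]_+=K[\xi_i^k-x_i^k]_+$ for all $i$. Consequently,

$$H(\mathbf q)=\tfrac K2\|\mathbf x^k-\boldsymbol\xi^k\|_1. \tag{9}$$

The vector $\mathbf q+K\mathbf x^k$ is locally absolutely continuous, with derivative $O(\varepsilon)$.

Up to a constant vector, $\mathbf p^k-\mathbf q$ equals $\boldsymbol\varphi^k-\mathbf f^k(\boldsymbol\xi)$. On $[t-\theta\sqrt t,t]$, the point $\boldsymbol\xi$ moves by $O(\theta)$. Applying C3) at $\boldsymbol\xi(t)$ and letting $\theta\downarrow0$ gives $\limsup\operatorname{osc}(\mathbf p^k-\mathbf q)\le LR$.

Fix a rational $\sigma>h+LR+2K\delta$. For all large times,

$$\operatorname{osc}(\mathbf p^k-\mathbf q)<\sigma-h-2K\delta. \tag{10}$$

A switch from $i$ to $j$ adds $K\delta^k(\mathbf e_i-\mathbf e_j)$ to $\mathbf q$. By C1) and (10), we have $q_j-q_i\ge-\sigma$ after it. If its gain is at least $d\sigma$, the jump is large. So Proposition 1 applies, and we put $\mathbf v=\mathbf S(\mathbf q)$.

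*Step 2: a quiet subinterval.* Choose $\theta>0$ such that $V\le\sigma/2$ on $I_t=[t-\theta\sqrt t,t]$ for all large $t$. The values of $\mathbf q$ at the ends of $I_t$ differ by at most $2Km^k+\sigma/2$, and $G\circ\mathbf S$ is Lipschitz. Thus $B$ is bounded independently of $t$. By (7), so are $\operatorname{Var}(\mathbf v)$ on $I_t$ and the number of switches of population $k$ in $I_t$ with gain at least $d\sigma$.

Split $I_t$ into $\ell$ equal parts, with $\ell$ large but independent of $t$. Some part $I'$ contains no such switch and has $\operatorname{Var}(\mathbf v)\le\sigma/2$. Let $t'$ be its left end. On $I'$, every $q_i$ stays within $(d-\frac12)\sigma$ of $q_i(t')$.

*Step 3: the error is small at $t'$.* Suppose that $H(\mathbf q(t'))\ge\frac32d(d-1)\sigma$. The zero-sum vector $\mathbf x^k-\boldsymbol\xi^k$ has at most $d-1$ entries of each sign. By (9), there are $i$ and $j$ such that, at time $t'$,

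$$K(x_i^k-\xi_i^k)\ge\tfrac32d\sigma,\qquad q_i\le-\tfrac32d\sigma,\qquad q_j\ge\tfrac32d\sigma .$$

Throughout $I'$, we then have

$$Kx_i^k\ge\tfrac32d\sigma-(d-\tfrac12)\sigma-\tfrac12\sigma>0,\qquad
p_j^k-p_i^k\ge3d\sigma-(2d-1)\sigma-\sigma=d\sigma .$$

So $I'$ is $d\sigma$-idle and has length $\theta\sqrt t/\ell$. For large $t$ this contradicts C2). Hence $H(\mathbf q(t'))<\frac32d(d-1)\sigma$.

*Step 4: the error stays small.* Since $\mathbf q-\mathbf v$ has zero sum,

$$|H(\mathbf q)-H(\mathbf v)|\le\tfrac12\|\mathbf q-\mathbf v\|_1\le\tfrac14d(d-1)\sigma.$$

The last bound in (7), applied on $[t',t]$, gives

$$H(\mathbf q(t))\le H(\mathbf q(t'))+\tfrac12d(d-1)\sigma+\tfrac12\sigma\le2d^2\sigma .$$

By (9), $KR\le4\bar n^2\sigma$. Let $\sigma\downarrow h+LR+2K\delta$ and use $4\bar n^2L\le K/2$. This gives $R\le\nu$. ∎

### E. Proof of Lemma 3

Let $t_0$ be the start of the interval. Put $e=\gamma/(8\bar n)\ge2K\delta$, $\sigma=3e$ and $\mathbf q^k=-K(\mathbf x^k-\mathbf x^k(t_0))$. We show by induction over the switches that each one is its agent's first, and that it leaves $q_j^k-q_i^k\ge-\sigma$.

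Assume this for all earlier switches. Apply Proposition 1 with $V=0$ and $\mathbf q^k(t_0)=\mathbf 0$. Then $B\le0$, so $\mathbf S(\mathbf q^k)\equiv\mathbf 0$ and $|q_i^k|\le(\bar n-1)\sigma/2$ for all $k$ and $i$. Up to the present switch, therefore,

$$L\|\mathbf x-\mathbf x(t_0)\|\le\frac{L\bar n^2\sigma}{2K}\le\frac\sigma{16},\qquad
\operatorname{osc}\big(\mathbf p_a-\mathbf p_a(t_0)\big)\le\bar n\sigma=\frac{3\gamma}8 .$$

Suppose that the present switch is its agent's second. By C4), both switches gain more than $\gamma$. Evaluated at $\mathbf p_a(t_0)$, they together gain more than $2\gamma-\frac34\gamma>\gamma+e$, contrary to the hypothesis.

So it is a first switch, say from $i$ to $j$, and

$$\gamma<p_{a,j}-p_{a,i}\le\gamma+e+(q_j^k-q_i^k)+\sigma/16 .$$

The switch lowers $q_j^k-q_i^k$ by at most $2K\delta\le e$. Afterwards, $q_j^k-q_i^k\ge-2e-\sigma/16\ge-\sigma$. ∎

### F. Proof of Lemma 4

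Fix $k$, $i$ and a rational $\eta>h$, and consider a block $[lT_0,(l+1)T_0)$. If the block is idle for $(k,i)$, some agent uses $i$ at its start. Select one. Either this agent does not revise in the block, or it declines a gain of at least $\eta$ at its first revision. So the block is idle for $(k,i)$ with conditional probability at most $1-\alpha(\eta)\beta$.

The probability that $\lceil l^{1/4}\rceil$ consecutive blocks, starting with block $l$, are all idle for $(k,i)$ is therefore summable in $l$. By the Borel–Cantelli lemma, idle intervals starting at $t$ almost surely have length $O(t^{1/4})$. There are only countably many triples $(k,i,\eta)$. The proof of C5) is the same, with a fixed agent in place of $(k,i)$. ∎

### G. Proof of Theorem 1

*Step 1: reduction to a slow flow.* The set $\Delta$ is invariant for $\mathbf y$. Let $\bar{\boldsymbol\lambda}$ be the average price and $\mathbf w=(\mathbf y,\bar{\boldsymbol\lambda})$. By Lemma 1, Proposition 2 applies to $\mathbf z^k=\mathbf y^k-\mathbf A^{k\top}\boldsymbol\lambda^k/K$ and gives $\limsup\|\mathbf x-\mathbf X(\mathbf w)\|\le\nu$. In the time $\tau=\int_0^t\varepsilon$,

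$$\frac{d\mathbf w}{d\tau}=\mathbf F(\mathbf w)+\mathbf e(\tau),\qquad
\mathbf F=\Big(\mathbf X-\mathbf y,\ \tfrac1P(\mathbf{AX}-\mathbf b)\Big),\qquad\limsup\|\mathbf e\|_2\le C\nu .$$

If $\nu_0$ is small, (6) gives $\bar{\boldsymbol\lambda}^\top(\mathbf{Ax}-\mathbf b)\le C_1-\frac\rho2\|\bar{\boldsymbol\lambda}\|_2$ for large $\tau$. So $\mathbf w$ eventually stays in the compact set $\mathcal K=\Delta\times\{\|\boldsymbol\lambda\|_2\le3C_1/\rho\}$. Integration by parts then proves the claim about averages:

$$\int_0^t(\mathbf{Ax}-\mathbf b)\,dt'=P\int_0^t\sqrt{1+t'}\,\dot{\bar{\boldsymbol\lambda}}\,dt'=O(\sqrt t).$$

*Step 2: the unperturbed flow.* Let $\Phi_\tau$ be the flow of the Lipschitz field $\mathbf F$ on $\Delta\times\mathbb R^c$. Put $|\mathbf w|^2=K\|\mathbf y\|_2^2+P\|\boldsymbol\lambda\|_2^2$, and let $D(\mathbf w)$ be the distance to $\mathcal Z$ in this norm.

Let $\mathbf w^*=(\mathbf y^*,\boldsymbol\lambda^*)\in\mathcal Z$. Add (5) for $\mathbf X$, tested at $\mathbf y^*$, to (5) for $\mathbf y^*$, tested at $\mathbf X$. By contractivity,

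$$(\mathbf X-\mathbf y^*)^\top\big[K(\mathbf X-\mathbf y)+\mathbf A^\top(\boldsymbol\lambda-\boldsymbol\lambda^*)\big]\le-\mu\|\mathbf X-\mathbf y^*\|_2^2\le0. \tag{11}$$

Along the flow, (11) gives $\frac12\frac d{d\tau}|\mathbf w-\mathbf w^*|^2\le-K\|\mathbf X-\mathbf y\|_2^2$. Hence $D$ is nonincreasing, and orbits from $\mathcal K$ stay in a compact set $\mathcal K'$.

Take $\mathbf w^*$ nearest to the initial point, at distance $D_0$. Then $\int_0^\infty\|\mathbf X-\mathbf y\|_2^2\,d\tau\le CD_0^2$. Moreover,

$$\frac d{d\tau}\big[P(\boldsymbol\lambda-\boldsymbol\lambda^*)^\top(\mathbf{Ay}-\mathbf b)\big]=\|\mathbf{Ay}-\mathbf b\|_2^2+\big(\mathbf{Ay}-\mathbf b+P(\boldsymbol\lambda-\boldsymbol\lambda^*)\big)^\top\mathbf A(\mathbf X-\mathbf y).$$

Both $\mathbf{Ay}-\mathbf b$ and $\boldsymbol\lambda-\boldsymbol\lambda^*$ have norm at most $CD_0$. By Cauchy–Schwarz, $\int_0^T\|\mathbf{Ay}-\mathbf b\|_2^2\,d\tau\le CD_0^2(1+\sqrt T)$. So the residual $r=\|\mathbf X-\mathbf y\|_2+\|\mathbf{Ay}-\mathbf b\|_2$ satisfies

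$$\min_{0\le\tau\le T}r(\Phi_\tau\mathbf w)\le CT^{-1/4}D(\mathbf w),\qquad T\ge1. \tag{12}$$

*Step 3: the general bound.* The continuous function $r$ vanishes exactly on $\mathcal Z$. By (12), compactness and the monotonicity of $D$, for each $\zeta>0$ there is $T$ with $D\circ\Phi_T\le\zeta$ on $\mathcal K$. Gronwall's inequality on intervals of length $T$ gives $\limsup D(\mathbf w(\tau))\le\zeta+C_T\nu$. The infimum of the right side over $\zeta$ tends to zero with $\nu$.

Finally, $\boldsymbol\lambda^k-\bar{\boldsymbol\lambda}\to\mathbf 0$ and $\|\mathbf x-\mathbf y\|\le\|\mathbf x-\mathbf X\|+CD(\mathbf w)$. This yields $\omega$.

*Step 4: the linear bound.* It suffices to show that $D\le Cr$ on $\mathcal K'$. Indeed, (12) then gives a fixed $T$ with $D\circ\Phi_T\le D/2$ on $\mathcal K$, and Gronwall's inequality gives $\limsup D\le2C_T\nu$.

We use Hoffman's theorem [18]: the distance to the nonempty solution set of a finite system of linear equations and inequalities is at most a constant times the violation of the system.

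If $\mathbf f$ is affine, (5) shows that the graph of $\mathbf X$ is a finite union of polyhedra. On a piece that contains a zero of $r$, Hoffman's theorem gives the bound. On any other piece, $r$ is bounded away from zero over $\mathcal K'$, while $D$ is bounded.

If $\mu>0$, then (11) shows that the GNE $\mathbf y^*$ is unique. By compactness, only small values of $r$ matter. For these, $\mathbf X$ is near $\mathbf y^*$, so the normal cone of $\Delta$ at $\mathbf X$ lies in the one at $\mathbf y^*$. By (5), the latter cone contains $\mathbf f(\mathbf X)+K(\mathbf y-\mathbf X)-\mathbf A^\top\boldsymbol\lambda$. Hoffman's theorem then gives $(\mathbf y^*,\boldsymbol\lambda^*)\in\mathcal Z$ with

$$\|\boldsymbol\lambda-\boldsymbol\lambda^*\|_2\le C(r+\|\mathbf X-\mathbf y^*\|_2).$$

Since $\|\mathbf A(\mathbf X-\mathbf y^*)\|_2\le Cr$, inequality (11) gives $\mu\|\mathbf X-\mathbf y^*\|_2^2\le Cr(r+\|\mathbf X-\mathbf y^*\|_2)$. Hence $\|\mathbf X-\mathbf y^*\|_2\le Cr$, and so $D\le Cr$. ∎

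### H. Proof of Theorem 2

Put $\hat{\mathbf X}(s)=\mathbf X(\hat{\mathbf y}(s),\hat{\boldsymbol\lambda}(s))$ and $r(s)=\|\hat{\mathbf X}(s)-\hat{\mathbf y}(s)\|$. By Lemma 1, the average $\bar s$ is nondecreasing, $s^k-\bar s\to0$, and Proposition 2 applies. Thus $\limsup\|\mathbf x-\hat{\mathbf X}(\bar s)\|\le\nu$, and from some time $t_1$ on,

$$\big|\,\|\mathbf x-\mathbf y\|-r(\bar s)\,\big|\le2\nu .$$

By (3), after $t_1$ we have $\dot{\bar s}=0$ whenever $r(\bar s)<\nu$. The set $\{r<\nu\}$ is open. It is unbounded above, because $\mathcal Z\ne\emptyset$ and every tail of the curve is dense. It therefore contains an interval above $\bar s(t_1)$, which $\bar s$ cannot cross. So $\bar s$ converges to some $s_\infty$, and this defines $\mathbf y_\infty$ and $\boldsymbol\lambda_\infty$.

If $r(s_\infty)>5\nu$, then $\dot{\bar s}$ is eventually at least a positive multiple of $\varepsilon$. This is impossible because $\int^\infty\varepsilon=\infty$. Hence $r(s_\infty)\le5\nu$, which gives the first bound.

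Write $\mathbf X_\infty=\hat{\mathbf X}(s_\infty)$. For small $\nu_0$ we have $\|\mathbf{AX}_\infty-\mathbf b\|_2\le C\nu\le\rho/2$, so (6) gives $\|\boldsymbol\lambda_\infty\|_2\le2C_1/\rho$. By (5), $E(\mathbf X_\infty,\boldsymbol\lambda_\infty)\le C\nu$. The second bound follows because $E$ is Lipschitz in $\mathbf x$, uniformly over bounded prices. ∎

### I. Proof of Theorem 3

*Step 1: a good candidate.* For this step only, let each agent use a probability vector $\boldsymbol\pi_a$, with aggregate $\boldsymbol\xi^k=\delta^k\sum_{a\text{ in }k}\boldsymbol\pi_a$. The profiles with $\boldsymbol\xi\in\mathcal X$ form a nonempty polytope. By Brouwer's theorem, the variational inequality for the map $(\delta^k\mathbf f_a(\boldsymbol\xi))_a$ has a solution on it. By linear programming duality, there is $\boldsymbol\lambda^*$ such that every $\boldsymbol\pi_a$ is supported on maximizers of $\mathbf f_a(\boldsymbol\xi)-\mathbf A^{k\top}\boldsymbol\lambda^*$.

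If $\boldsymbol\lambda^*\ne\mathbf 0$, compare this solution with a profile whose aggregate $\mathbf x'$ has $\mathbf{Ax}'-\mathbf b=-\rho\boldsymbol\lambda^*/\|\boldsymbol\lambda^*\|_2$. This gives $\rho\|\boldsymbol\lambda^*\|_2\le M\sum_km^k$. So some candidate satisfies (4), and we call it *good*.

*Step 2: rest points of the good candidate pass the test.* Take the toll of the good candidate and a pure profile in which no agent can gain more than $\gamma_0$. Put

$$\mathbf q^k=-K(\mathbf x^k-\boldsymbol\xi^k),\qquad\sigma=\gamma_0+2K\delta+L\|\mathbf x-\boldsymbol\xi\|.$$

By (4), $\mathbf p_a$ differs from $\mathbf f_a(\boldsymbol\xi)-\mathbf A^{k\top}\boldsymbol\lambda^*+\mathbf q^k$ by a vector of oscillation at most $\sigma-\gamma_0$. Hence, if agent $a$ plays $j$ and $\pi_{a,i}>0$, then $q_j^k\ge q_i^k-\sigma$.

Suppose that the sorted entries of $\mathbf q^k$ have a gap larger than $\sigma$, and let $I$ be the set of indices above it. Every agent whose $\boldsymbol\pi_a$ gives weight to $I$ then plays in $I$, so $\sum_{i\in I}q_i^k\le0$. But $\mathbf q^k$ has zero sum and $I$ holds its largest entries, so this sum is positive. This is a contradiction.

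Thus $\operatorname{osc}\mathbf q^k\le(\bar n-1)\sigma$, and so $\|\mathbf q^k\|_1\le\bar n^2\sigma/2$. Using $\gamma_0+2K\delta\le17\bar nK\delta$, we get

$$\|\mathbf x-\boldsymbol\xi\|\le\tfrac{17}2\bar n^3\delta+\tfrac1{16}\|\mathbf x-\boldsymbol\xi\|.$$

It follows that $\|\mathbf x-\mathbf y\|\le\frac{136}{15}\bar n^3\delta+\delta\le10\bar n^3\delta$.

*Step 3: late trials come to rest.* Let $N_\Sigma=\sum_kN^k$. There are finitely many candidates, fees and pure profiles, so positive net gains are bounded away from zero. By C5), there is a time $t_0$ with the following property. In a phase starting at $t\ge t_0$, no agent has a positive net gain during a switch-free interval of length $\sqrt{1+t}/(N_\Sigma+1)$.

Consider a trial that starts after $t_0$. We claim that no agent can gain more than $\gamma_{j+1}$ at the start of the phase with fee $\gamma_j$. For $j=Q-1$, this holds by the choice of $Q$.

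If it holds for $j$, then Lemma 3 allows at most $N_\Sigma$ switches in that phase. The phase therefore contains a switch-free interval of the above length, during which no agent can gain more than $\gamma_j$. By C4), nothing moves for the rest of the phase. This proves the claim by induction, and shows that no gain exceeds $\gamma_0$ after the last phase.

*Step 4: conclusion.* By Steps 2 and 3, a trial of the good candidate that starts after $t_0$ never raises an alarm. So some trial, possibly an earlier one, lasts forever. After its last phase there is no switch, and $\|\mathbf x-\mathbf y\|\le10\bar n^3\delta$. This proves i).

By C5), no agent can then gain more than $\gamma_0$. Removing the first term of (1) changes gains by at most $10\bar n^3K\delta$, and $\gamma_0\le4\bar n^3K\delta$. This proves ii).

For iii), one can take $t_0=(N_\Sigma+1)^2T_0^2$. A trial that ends does so within $T_0+1$ of the end of its last phase. After $t_0$ there are $O(\delta^{-(n-P)})$ trials, each with $Q=O(\log(2+1/\delta))$ phases. The quantity $\sqrt{1+t}$ grows by at most $1/2$ in each phase, and by at most $(T_0+1)/2$ in each wait. Since $1/\delta=O(N_\Sigma)$, the time of the last switch is polynomially bounded. ∎
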